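# How Many Variables Can Violate a Factor Model That Keeps Fitting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let measured variables be fixed real analytic functions, of at most exponential growth, of independent normal exogenous variables with generic means. Suppose that for all sufficiently small exogenous variances the population covariance matrix exactly fits an $r$-factor model with nonnegative unique variances. We prove that all but at most $r(r+3)/2$ of the measured variables are then linear functions of $r$ latent variables, with independent errors on which the loadings may depend. The bound does not involve the number of variables, and it is attained for every $r$. If the system is recursive and each measured variable has its own error, at most $2r$ measured variables influence other measured variables. This bound is also attained.

## 1. Introduction

### 1.1 A causal reading of factor analysis rests on three assumptions

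An investigator whose covariances fit a model with $r$ factors commonly concludes that $r$ unmeasured causes are at work. Spirtes, Glymour and Scheines [Spirtes 89, §1.3] list what this takes for granted: linearity, no direct effects among the measured variables, and no effects of measured variables on the factors. They point out that any of the three can fail.

The same paper treats a population as the product of two separate unknowns, the causal dependencies and the distribution of the exogenous variables. It looks for constraints that are owed to causal structure rather than to particular parameter values. Together these remarks suggest a question. Hold the dependencies fixed, and suppose the $r$-factor model goes on fitting as the exogenous variances change. For how many of the measured variables can the assumptions be false?

### 1.2 The difficulty of the inference

One fit shows little. Thomson obtained the correlations of a one-factor model from many overlapping causes, none of them general [Thomson 1916]. Even a persistent fit does not make the assumptions true. A linear chain $x\to y\to z$ of measured variables fits one factor under every distribution, and a product of two factors can pass for a linear indicator of them.

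Nor is it evident that such exceptions are bounded in number. The loadings and unique variances may be chosen afresh for each population, and the fitted factors need not be functions of the exogenous variables. Section 7 gives simple systems that nearly meet our hypotheses and in which all but two variables are exceptions.

### 1.3 Earlier work

The Tetrad Representation Theorem [Spirtes 93] and the Trek Separation Theorem [Sullivant 10] characterize rank constraints under the assumption that all equations are linear. The closest result to ours is [Spirtes 13], which shows that the constraints survive if the equations are linear only below certain choke sets. Its converse says that a graph without small choke sets admits some model violating the constraint. It does not say what a given nonlinear system must be like if the constraint holds. Search procedures based on tetrads assume linear measurement [Silva 06], and recent work on nonlinear measurement turns to constraints of other kinds [Li 26]. We obtain linear measurement as a conclusion.

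The device of fixing the mechanisms and varying an independent exogenous distribution is used by [Garrabrant 21] and [Mayer 24] to characterize conditional independence. Unlike work on factorial invariance [Meredith 93], we do not require equal loadings across populations. Our extremal example uses the observation that orthogonal polynomials in the factors behave like further factors [McDonald 67]. The ordering of derivatives in Section 5 adapts standard arguments about Wronskians and leading monomials [Bostan 10, Cox 15].

## 2. The Claims

The precise setting is given in Section 3. For analytic mechanisms of at most exponential growth and generic exogenous means, we show that if the $r$-factor model fits exactly for all small exogenous variances, then:

(1a) after at most $r(r+3)/2$ measured variables are set aside, the rest can be written as a linear $r$-factor model with independent errors, allowing loadings that depend on those errors;

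(1b) for normal exogenous variables, no smaller bound is correct, for any $r\ge1$;

(2) if the system is recursive and each measured variable has its own error, at most $2r$ measured variables influence another measured variable, and no smaller bound is correct.

We also show by examples that:

(3) no bound as in (1a) exists for $r=2$ if the fit is required only on an open set of means and variances, or only at one special vector of means, or if only the vanishing of minors is required, or if the mechanisms are merely smooth.

## 3. Mechanisms and Covariances

A **mechanism** is a real analytic map $x=(x_1,\dots,x_n):\mathbb R^m\to\mathbb R^n$ with $|x(\varepsilon)|\le Ce^{C|\varepsilon|}$ for some $C$. It gives the measured variables as functions of the exogenous variables $\varepsilon_1,\dots,\varepsilon_m$. The reduced form of any recursive system of polynomial equations is a mechanism, whatever latent variables the system contains.

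We say that $x_j$ **depends on** $\varepsilon_i$ if changing $\varepsilon_i$ alone can change $x_j$. An exogenous variable is **shared** if at least two measured variables depend on it. Let $S$ be the set of indices of the shared variables.

Fix independent random variables $\xi_1,\dots,\xi_m$ with mean 0 and variance 1. We require that each has infinite support and that $Ee^{a|\xi_i|}<\infty$ for all $a$. Standard normal variables are the main case. The populations we consider are given by
$$\varepsilon_i=\omega_i+\sigma_i\xi_i ,$$
and $\Sigma(\omega,\sigma)$ denotes the resulting covariance matrix of $x$.

> The $r$-factor model **fits** a matrix $\Sigma$ if $\Sigma=\Lambda\Lambda^T+\Psi$, where $\Lambda$ is a real $n\times r$ matrix and $\Psi$ is diagonal with entries $\Psi_j\ge0$. The fit **persists at** $\omega$ if the model fits $\Sigma(\omega,\sigma)$ whenever all the $\sigma_i$ are positive and sufficiently small.

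Consider the matrix with $n$ rows whose columns are all the partial derivatives of $x$ of positive order. Call $\omega$ **generic** if every minor of this matrix that is not identically zero is nonzero at $\omega$. The minors are countably many analytic functions, so almost every $\omega$ is generic.

> A set $P$ of measured variables is **pure for $r$ factors** if there are disjoint, possibly empty, blocks $\eta_j$ $(j\in P)$ of exogenous variables, and functions $L_1,\dots,L_r$ of the exogenous variables outside these blocks, such that for each $j\in P$:
>
> (i) $x_j=b_j(\eta_j)+a_{j1}(\eta_j)L_1+\dots+a_{jr}(\eta_j)L_r$ identically, for some functions $a_{jl}$ and $b_j$;
>
> (ii) no measured variable other than $x_j$ depends on $\eta_j$.

This expresses the three assumptions in terms of the reduced form. Under any distribution with independent exogenous variables, the members of $P$ are independent of one another, and of the other measured variables, given $L=(L_1,\dots,L_r)$. When the relevant moments exist, $E[x_j\mid L]$ is affine in $L$ and the $r$-factor model fits the covariance matrix of $P$. A member of $P$ may itself serve as a factor, with an empty block.

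No block contains a shared variable. This gives a necessary condition for purity:

> $(*)$ If $P$ is pure for $r$ factors and the unshared exogenous variables are fixed at any values, the functions $x_j$, $j\in P$, span at most $r$ dimensions modulo constants.

## 4. Examples

**Example 1.** Let $x_j=\eta_jL$, with $L,\eta_1,\dots,\eta_n$ exogenous. One factor fits under every distribution, with loadings proportional to $E\eta_j$. This is why (i) lets the loadings depend on the errors.

**Example 2.** Take $r$ independent linear chains $x_a\to y_a\to z_a$ of measured variables, with nonzero coefficients. The residuals of $x_a$ and $z_a$ from linear regression on $y_a$ are uncorrelated. So $r$ factors always fit, although $2r$ measured variables have measured effects.

**Example 3.** Let the exogenous variables $\zeta_a,\zeta'_a,\delta_{ab},\delta_k$ be normal, and let the latent variables be $L_a=\zeta_a+\zeta_a'$ for $a=1,\dots,r$. The measured variables are

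- $z_a=\zeta_a$, for each $a$;
- $y_{ab}=L_aL_b+\delta_{ab}$, for $a\le b$;
- any number of indicators $L_{a(k)}+\delta_k$, at least one for each $a$.

Regress each measured variable linearly on $L$, and let $L_a^\circ=L_a-EL_a$. The residual of $z_a$ is a normal variable independent of $L$. The residual of $y_{ab}$ is $L_a^\circ L_b^\circ+\delta_{ab}$ up to a constant, and that of an indicator is $\delta_k$ up to a constant. All these residuals are mutually uncorrelated. Hence $r$ factors fit for all means and variances.

The shared variables are the $\zeta_a$ and $\zeta_a'$. With the others fixed, the measured variables span $2r+r(r+1)/2$ dimensions modulo constants. By $(*)$, a pure set must omit at least $r(r+3)/2$ of them.

If we drop the $z_a$ and make the $L_a$ exogenous, the residuals are uncorrelated whatever the shapes of the $\xi_i$. In that system a pure set must omit at least $r(r+1)/2$ variables.

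## 5. Further Connections Between Fit and Mechanism

We shall send the variances to zero at different rates. The derivatives of $x$ then enter the covariance matrix one at a time, and each new direction must be paid for by a factor or by a unique variance.

### 5.1 Steps

Let $\mathbb F$ be the field of quotients of real analytic functions on $\mathbb R^m$. It is closed under differentiation. Let $u_1,\dots,u_n$ be the unit vectors of $\mathbb F^n$.

An **exponent** is a nonzero $\alpha\in\mathbb N^S$. Its degree is $\sum_i\alpha_i$, and $e_i$ denotes the exponent with $\partial^{e_i}=\partial_i$.

Choose **weights** $w_i\in(1,2)$, $i\in S$, linearly independent over the rationals, and order the exponents by $w\cdot\alpha$. This total order respects addition, and each exponent has finitely many predecessors. The exponents of degree one come first, in any order we care to arrange. Put
$$V_\alpha=\operatorname{span}_{\mathbb F}\{\partial^\beta x:\beta\preceq\alpha\},\qquad V_\alpha^-=\operatorname{span}_{\mathbb F}\{\partial^\beta x:\beta\prec\alpha\}.$$

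> An exponent $\alpha$ is a **step** if $V_\alpha\ne V_\alpha^-$. A step is **specific** if some $u_j$ lies in $V_\alpha$ but not in $V_\alpha^-$. Otherwise it is **common**.

Let $V$ be the union of the $V_\alpha$, and let $N=\dim V$. There are exactly $N$ steps.

### 5.2 Each common step requires a factor

**Lemma 1.** *If $\omega$ is generic and the $r$-factor fit persists at $\omega$, then for every choice of weights at most $r$ steps are common.*

*Proof.* Let $V_\alpha(\omega)$ and $V_\alpha^-(\omega)$ be the real spans of the same derivatives evaluated at $\omega$. The column span of a matrix contains $u_j$ exactly when deleting row $j$ lowers the rank. Since $\omega$ is generic, these real spaces therefore have the same dimensions, and contain the same unit vectors, as $V_\alpha$ and $V_\alpha^-$.

Take a positive integer $M$ exceeding $w\cdot\alpha$ for every step $\alpha$. For $0<t<1$, set $\sigma_i=t^{w_i}$ for $i\in S$ and $\sigma_i=t^M$ otherwise. Then $h=\varepsilon-\omega$ satisfies $|h|\le t|\xi|$.

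The Taylor polynomial of $x$ at $\omega$ of degree $M-1$ has remainder at most $C'|h|^Me^{C'|h|}$. For $|h|\le1$ this is Taylor's theorem, and for $|h|>1$ it follows from the growth condition. Thus for each $c\in\mathbb R^n$,
$$c\cdot\big(x(\varepsilon)-x(\omega)\big)=\sum_{w\cdot\beta<M}t^{w\cdot\beta}\,\big(c\cdot\partial^\beta x(\omega)\big)\frac{\xi^\beta}{\beta!}+O(t^M)\quad\text{in }L^2. \tag{1}$$
For small $t$, write the covariance matrix as $\Sigma_t=\Lambda_t\Lambda_t^T+\Psi(t)$, using any fit.

Let $\alpha$ be a step with $u_j\notin V_\alpha$. There is a $c\perp V_\alpha(\omega)$ with $c_j\neq0$. Since $c_j^2\Psi_j(t)\le\operatorname{Var}(c\cdot x)$, equation (1) gives
$$\Psi_j(t)=o(t^{2w\cdot\alpha}). \tag{2}$$

Now let $\alpha$ be a common step. Choose $c_\alpha\perp V_\alpha^-(\omega)$ with $c_\alpha\cdot\partial^\alpha x(\omega)=\alpha!$. By (1),
$$t^{-w\cdot\alpha}\,c_\alpha\cdot\big(x(\varepsilon)-x(\omega)\big)\to\xi^\alpha\quad\text{in }L^2 .$$
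If the $j$th coordinate of $c_\alpha$ is nonzero, then $u_j\notin V_\alpha^-$. Because $\alpha$ is common, $u_j\notin V_\alpha$ as well, so (2) applies to $j$.

Let $D_t$ be the matrix with one row $t^{-w\cdot\alpha}c_\alpha^T$ for each common step. The matrix $D_t\Psi(t)D_t^T$ is positive semidefinite and its diagonal tends to zero, so it tends to zero. Hence $D_t\Lambda_t\Lambda_t^TD_t^T$ has the same limit as $D_t\Sigma_tD_t^T$, namely the covariance matrix of the monomials $\xi^\alpha$.

That limit is nonsingular, since a nonconstant polynomial in independent variables with infinite supports has positive variance. It is also a limit of matrices of rank at most $r$. So there are at most $r$ common steps. ∎

### 5.3 Steps of higher degree are sums of common steps

Call an exponent $\beta$ a **part** if $\beta+\beta'$ is a step for some exponent $\beta'$. Let $V^1$ be the span of the $\partial_ix$, $i\in S$. Put $d=\dim V^1$, and let $k$ be the number of unit vectors in $V^1$.

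**Lemma 2.** *Every part is a common step, and at most $d-k$ parts have degree one.*

*Proof.* Suppose that
$$\partial^\beta x=\sum_{\gamma\prec\beta}f_\gamma\,\partial^\gamma x+\sum_{j\in K}g_ju_j \tag{3}$$
with coefficients in $\mathbb F$, where each $u_j$, $j\in K$, lies in $V^-_{\beta+e_i}$ for all $i\in S$. Apply $\partial_i$ to (3). The $u_j$ are constant and $\gamma+e_i\prec\beta+e_i$, so $\partial^{\beta+e_i}x\in V^-_{\beta+e_i}$. Thus $\beta+e_i$ is not a step. Repeating the argument with $K$ empty shows that no $\beta+\beta'$ is a step. So $\beta$ is not a part.

If $\beta$ is not a step, (3) holds with $K$ empty. If $\beta$ is specific, then $V_\beta=V_\beta^-+\mathbb Fu_j$ for some $j$, and (3) holds with $K=\{j\}$. This proves the first assertion.

For the second, let $U$ be the span of the $k$ unit vectors in $V^1$. The space $U$ lies in $V_\alpha^-$ for every $\alpha$ of degree two. So by the first paragraph, $e_i$ can be a part only if $\partial_ix\notin V_{e_i}^-+U$. Exactly $\dim(V^1/U)=d-k$ indices $i$ have this property. ∎

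### 5.4 Steps of degree one can often be made common

Let $B\subseteq S$ index linearly independent derivatives $\partial_ix$. For each $u_j$ in their span, let $T_j\subseteq B$ be the set of indices with nonzero coefficient in the expansion of $u_j$. Every $\partial_ix$ with $i\in S$ has at least two nonzero coordinates, so $|T_j|\ge2$. A **test graph** on $B$ is formed by joining two members of each $T_j$ by an edge.

**Lemma 3.** *If $A$ is an independent set in a test graph, and the members of $A$ receive the smallest weights, then $e_i$ is a common step for every $i\in A$.*

*Proof.* These exponents come first in the order and their derivatives are independent, so they are steps. If the span of these derivatives contained some $u_j$, then $T_j\subseteq A$, and $A$ would contain an edge. ∎

## 6. Inferring Latent Variables

### 6.1 A sufficient condition for linear measurement

**Theorem 1.** *Let $x$ be a mechanism, let $\omega$ be generic, and suppose the $r$-factor fit persists at $\omega$. Then some set that omits at most $r(r+3)/2$ of the measured variables is pure for $r$ factors. For normal exogenous variables the bound is attained for every $r\ge1$ and every $n\ge r(r+5)/2$.*

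*Proof.* Example 3 shows that the bound is attained. To prove the bound, we first estimate $N$ and then construct the factors.

*Counting the steps.* Let $B$ index a basis of $V^1$. A test graph on $B$ has $d$ vertices and at most $k$ edges. By the Caro–Wei inequality, every graph has an independent set of size at least $\sum_v1/(1+\deg v)$ [Alon 16]. For integers $q\ge0$ we have $1/(1+q)\ge(4-q)/6$. So the test graph has an independent set of size at least $(2d-k)/3$. Give its members the smallest weights.

Let $s_1$ be the number of common steps of degree one, and $s_2$ the number of common steps of higher degree. Put $p=d-k$. Lemmas 1 and 3 give
$$s_1+s_2\le r,\qquad 3s_1\ge 2d-k=d+p .$$
At most $k$ of the $d$ steps of degree one are specific, so $s_1\ge p$. Put $g=s_1-p$, so that $0\le g\le r$. Then
$$d\le 3s_1-p=2s_1+g\le2r+g .$$

By Lemma 2 there are at most $p+s_2\le r-g$ parts. Every step of degree at least two is a sum of two parts, possibly equal. Therefore
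$$N\le 2r+g+\binom{r-g+1}{2}\le 2r+\binom{r+1}{2}. \tag{4}$$
The last inequality holds because the two binomial coefficients differ by a sum of $g$ positive integers.

*Constructing the factors.* Let $O=\{j:u_j\in V\}$, and let $J$ be its complement. Let $H$ be the matrix whose columns are the $\partial^\alpha x$ for all exponents $\alpha$. Its rows indexed by $J$ have rank
$$\rho=N-|O|$$
over $\mathbb F$. At most $|O|$ steps are specific, so $\rho\le r$ by Lemma 1.

The space $V$ is the direct sum of its projection on the coordinates $J$ and the span of the $u_j$, $j\in O$. That projection contains no unit vector. Hence deleting any one of the rows in $J$ leaves the rank of those rows equal to $\rho$.

Let $\eta_j$ be the block of exogenous variables on which $x_j$, and no other measured variable, depends. Then $x_j=x_j(\varepsilon_S,\eta_j)$. Fix values of the blocks. By analyticity, a linear combination of the functions $x_j(\cdot,\eta_j)$ is constant exactly when all its derivatives vanish at one point. So any subfamily of these functions has a dimension modulo constants equal to the rank of the corresponding rows of $H$ at that point. This is at most their rank over $\mathbb F$, with equality at $\omega$.

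Let $\eta_j^0$ be the values of the blocks at $\omega$. The functions $x_j(\cdot,\eta_j^0)$, $j\in J$, span a space $Z$ of dimension $\rho$ modulo constants. Choose $\rho$ of them as a basis $L_1,\dots,L_\rho$.

Fix $j\in J$. The functions indexed by $J\setminus\{j\}$ already span $Z$. Changing $\eta_j$ leaves those functions unchanged, and it cannot raise the dimension above $\rho$. So $x_j(\cdot,\eta_j)$ lies in $Z$, modulo constants, for every value of $\eta_j$. That is,
$$x_j=b_j(\eta_j)+\sum_{l\le\rho}a_{jl}(\eta_j)L_l(\varepsilon_S)\qquad(j\in J).$$
The coefficients are analytic, since they can be solved for from the values of $x_j$ at $\rho+1$ suitable points $\varepsilon_S$.

Thus $J$ is pure for $\rho$ factors. Now take $\min(r-\rho,|O|)$ members of $O$, make each of them a further factor, and add it to the pure set with an empty block. These variables do not depend on the blocks $\eta_j$, $j\in J$, so (i) and (ii) still hold. Any unused factors may be set to zero. The number of variables omitted is
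$$\max\big(0,\,|O|-(r-\rho)\big)=\max(0,N-r),$$
which by (4) is at most $r(r+3)/2$. ∎

By $(*)$ no pure set omits fewer than $N-r$ variables. The construction is therefore optimal for each mechanism that satisfies the hypotheses.

### 6.2 Effects of measured variables

Theorem 1 concerns how the equations can be rewritten. In a recursive system we can also bound the effects that measured variables have in the original equations.

Suppose the measured variables are listed in causal order and $\varepsilon_j$ is the error of $x_j$. Precisely, assume that $x_j$ depends on $\varepsilon_j$, and that $x_l$ does not depend on $\varepsilon_j$ when $l<j$. Call $x_j$ **influential** if some other measured variable depends on $\varepsilon_j$. This covers effects transmitted through latent variables as well as direct ones.

**Theorem 2.** *In such a system, under the hypotheses of Theorem 1, at most $2r$ measured variables are influential. The bound is attained for every $r$.*

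*Proof.* Let $B$ index the influential variables, so that $B\subseteq S$. The first nonzero coordinate of $\partial_jx$ is the $j$th. Hence the $\partial_jx$, $j\in B$, are independent, and if $u_l$ lies in their span then $l$ is the least member of $T_l$.

Form a test graph by joining each such $l$ to another member of $T_l$. Every vertex has at most one larger neighbor, so the graph is a forest. It therefore has an independent set of size at least $|B|/2$. Lemmas 3 and 1 give $|B|/2\le r$. Example 2 attains the bound. ∎

## 7. The Limits of the Inference

In each system below, every exogenous variable is shared and the measured variables are linearly independent modulo constants. By $(*)$, a set that is pure for two factors has at most two members, however large $n$ is. Write $T=\varepsilon_1+\dots+\varepsilon_n$ and $\tau_i=\sigma_i^2$.

**An open set of distributions does not suffice, nor does a special vector of means.** Let $\varepsilon_0,\dots,\varepsilon_n$ be normal, and put
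$$x_j=\varepsilon_0\,\varepsilon_j\,(1+e^T).$$
Let $Z_q=Ee^{qT}$, and let $v_q$ be the vector with coordinates $\omega_j+q\tau_j$, $1\le j\le n$. Weighting a normal density by $e^{qT}$ shifts the means to $v_q$ and preserves the variances. So the covariance matrix of $x$ is a positive diagonal matrix plus
$$R=(\omega_0^2+\tau_0)\big(v_0v_0^T+2Z_1v_1v_1^T+Z_2v_2v_2^T\big)-\omega_0^2\,(v_0+Z_1v_1)(v_0+Z_1v_1)^T .$$
The $v_q$ lie in a plane, so $R$ has rank at most two. By the Cauchy–Schwarz inequality,
$$\big(c\cdot v_0+Z_1\,c\cdot v_1\big)^2\le(1+Z_1/2)\big((c\cdot v_0)^2+2Z_1(c\cdot v_1)^2\big).$$
Hence $R$ is positive semidefinite whenever $\omega_0^2Z_1\le2\tau_0$. Two factors thus fit exactly on an open set of means and variances. When $\omega_0=0$ they fit for all variances.

**Vanishing minors do not suffice.** Let $x_j=\varepsilon_j+T$. For $j\ne l$,
$$\operatorname{Cov}(x_j,x_l)=\operatorname{Var}T+\tau_j+\tau_l .$$
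Every $3\times3$ minor with disjoint row and column sets vanishes under every distribution, just as in a two-factor model.

**Smoothness does not suffice.** Let $\theta$ and $\tilde\theta$ be nonzero smooth functions of $\varepsilon_0$ with disjoint compact supports. Measure the $2n$ variables $\varepsilon_j\theta$ and $\varepsilon_j\tilde\theta$. Their residuals on the factors $\theta,\tilde\theta$ are $(\varepsilon_j-\omega_j)\theta$ and $(\varepsilon_j-\omega_j)\tilde\theta$. These are mutually uncorrelated because $\theta\tilde\theta=0$. So two factors fit for all means and variances.

## 8. Conclusion

For analytic mechanisms and generic means, a factor model that fits for all small exogenous variances is correct about all but boundedly many variables, provided loadings may be random. With normal exogenous variables the largest possible number of exceptions is exactly $r(r+3)/2$. Example 3 reaches it with one measured cause of each factor and one product for each pair of factors, squares included.

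Two gaps remain. For other shapes of the exogenous distributions we have shown only that the largest number of exceptions lies between $r(r+1)/2$ and $r(r+3)/2$. And our hypothesis concerns exact fit in a family of populations, which no single sample can establish. We have not proved a version for approximate fit in finitely many populations. The first example of Section 7 shows that such a version would have to take account of which populations are observed.
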